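# Multi-layered Network Exploration Revisited: A Short Proof from Offline Surplus to Online Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-layered network exploration (MuLaNE), a budget of random walk steps is divided among network layers so as to visit nodes of large total weight. For overlapping layers, Liu et al. (2021) proved that a greedy algorithm has approximation ratio $1-e^{-\eta}\approx0.357$, where $e^\eta=2-\eta$, and that a learning algorithm built on it has logarithmic regret against this fraction of the optimum. We give a short self-contained proof of both statements. Offline, deleting the largest coordinate of an optimal allocation reduces the analysis to the standard greedy recursion and yields a ratio above $0.38$. Online, the surplus over $0.357$ absorbs the estimation error, so reward gaps play no role in summing that error. The resulting regret bound implies the original one and stays finite as the gaps tend to zero.

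## 1. Introduction

Random walks are a standard way to search peer-to-peer and social networks. When several networks share nodes and the number of steps is limited, one must decide how long to walk in each. Liu, Zuo, Chen, Chen and Lui (2021) formalized this decision as the **Mu**lti-**La**yered **N**etwork **E**xploration (MuLaNE) problem. Their main result concerns overlapping layers with arbitrary starting distributions. It consists of an approximation guarantee for the Budget Effective Greedy algorithm BEG (their Theorem 1) and a regret bound for the algorithm CUCB-MAX, which calls BEG in every round (their Theorem 3).

For offline optimization, their proof first establishes submodularity on the integer lattice. It then follows an auxiliary algorithm to its first rejected move, performs that move virtually, and balances two cases according to the budget spent. We instead compare the greedy run with an optimal allocation whose largest coordinate has been deleted. Every move toward this target is affordable until the run has spent the target's entire cost. No rejected move has to be examined, and there is nothing to balance.

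For online learning, their proof assigns each arm a sampling threshold determined by its gap, and transfers the errors of well-sampled arms to the remaining arms. We use the fact that the simpler offline proof also gives a better ratio. Every round then has a surplus of $2\%$ of the optimum. Over $N$ plays of an arm, the surplus grows like $N$ and the accumulated error like $\sqrt{N\ln T}$, so the net loss is $O(\ln T)$.

Our contributions are: (1) a proof of the offline theorem that uses one union bound and one recursion; (2) a proof of the regret theorem, with its stated constants, that needs no sampling thresholds or amortization; (3) a logarithmic regret bound with no gap in the denominator. The only external result we use is Hoeffding's inequality. We do not revisit the separate algorithms of Liu et al. for stationary or non-overlapping instances.

### 1.1. Related Work

For submodular set functions under a knapsack constraint, the constant $1-e^{-\eta}$ is due to Wolsey (1982). Short versions of his argument appear in Tang et al. (2021, Theorem 4.1) and Baliga et al. (2026, Proposition 7). Both combine the greedy recursion of Nemhauser et al. (1978) with an estimate for the first rejected item, and then optimize the trade-off between the two. Our proof keeps only the recursion.

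The ratio $(e-1)/(2e-1)$ that we obtain is not new for set problems: it goes back to Cohen and Katzir (2008). Setting aside the costliest optimal item is an idea used by Yaroslavtsev et al. (2020) and Feldman et al. (2020). Lemma 5 and Observation 8 of the latter paper are closest to our offline proof, which is a direct version of that idea for budget vectors. Longer analyses give better ratios for set functions, up to the exact value $0.4294\ldots$ found with computer assistance by Baliga et al. (2026).

CUCB-MAX adapts the CUCB algorithm (Chen et al., 2016), and its original analysis follows the reverse amortization of Wang and Chen (2017). Liu et al. (2022) obtain sharper rates for a different, variance-aware algorithm, again using reverse amortization. Forgiving a fixed loss per round is the idea of lenient regret (Merlis and Mannor, 2021), and playing a square root against a linear term is familiar from self-bounding arguments (Zimmert and Seldin, 2021). We have not seen the surplus of an oracle used to derive a gap-dependent bound.

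Section 2 fixes the model and Section 3 states the coverage inequalities. Sections 4 and 5 give the offline and online results, and Section 6 concludes. All proofs are in the supplementary material.

## 2. Problem Settings

**Basic Notations.** Write $[m]=\{1,\dots,m\}$, let $\chi_i$ be the $i$-th unit vector, and let $|k|=\sum_i k_i$. There are $m$ layers. Each is a weighted digraph on a subset of a set $\mathcal V$ of $n$ nodes, and layers may overlap. Node $u$ has weight $\sigma_u\in[0,1]$.

**Exploration Rule.** Given an allocation $k\in\mathbb Z_{\ge0}^m$, a random walk in layer $i$ starts from a fixed distribution and visits $k_i$ nodes, counted with repetition. The $m$ walks are independent.

**Reward Function.** The reward $r(k)$ is the expected total weight of the distinct nodes visited.

**Problem Formulation.** An allocation is *feasible* if $|k|\le B$ and $k_i\le c_i$ for all $i$. We normalize the caps so that $1\le c_i\le B$. Let $k^*$ be an optimal feasible allocation and $r^*=r(k^*)$. We assume $r^*>0$, since otherwise every feasible allocation is optimal and the regret is zero.

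***Offline Setting.*** The instance is known, and we seek a feasible allocation of large reward. Two ratios will appear:
$$\xi=1-e^{-\eta}\quad(\text{where } e^\eta=2-\eta),\qquad \gamma=\frac{e-1}{2e-1}.$$
They satisfy
$$\xi<0.36\qquad\text{and}\qquad\gamma>0.38. \tag{1}$$
Indeed, $e^{0.44}<1.56$ gives $\eta>0.44$, so $\xi=1-1/(2-\eta)<1-1/1.56<0.36$. The second inequality follows from $e>2.6$.

***Online Setting.*** The learner knows only $m$, $n$, $B$ and the caps. (If only an upper bound on $n$ is known, add unreachable nodes.) In round $t$ it chooses a feasible $k_t$, fresh walks are run, and it observes their trajectories and the weights of the visited nodes. The $(\xi,1)$-approximation regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\bigl(\xi r^*-r(k_t)\bigr).$$

## 3. Equivalent Coverage Model

Let $P_{i,u}(b)$ be the probability that $u$ is among the first $b$ nodes of walk $i$. Put $F(p)=1-\prod_{i=1}^m(1-p_i)$ for $p\in[0,1]^m$. By independence, $r=r_{P,\sigma}$, where
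$$r_{P,\sigma}(k)=\sum_{u\in\mathcal V}\sigma_u\,F\bigl(P_{1,u}(k_1),\dots,P_{m,u}(k_m)\bigr). \tag{2}$$

Call an array $P$ *admissible* if its entries lie in $[0,1]$, vanish at $b=0$, and are nondecreasing in $b$. The visiting probabilities are admissible because the underlying events are nested. We use (2) as a definition for any admissible array. It is nondecreasing in each of $k$, $P$ and $\sigma$.

The following union bounds serve both the offline and the online analysis.

**Lemma 1.** *Let $p\le q$ in $[0,1]^m$ and $0\le s\le s'$. Then*
$$F(q)-F(p)\le\sum_i(q_i-p_i)\prod_{j\ne i}(1-p_j), \tag{3}$$
$$s'F(q)-sF(p)\le\sum_i(s'q_i-sp_i). \tag{4}$$

The $i$-th term of (3) is exactly the increase in $F$ when only $p_i$ is raised to $q_i$.

## 4. Offline Optimization for MuLaNE

A *move* $(i,b)$ adds $b\ge1$ units to layer $i$. It is *legal* at $k$ if $k+b\chi_i$ is feasible. Its gain per unit is
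$$\delta(i,b,k)=\frac{r_{P,\sigma}(k+b\chi_i)-r_{P,\sigma}(k)}{b}.$$

> **Algorithm 1: BEG$(P,\sigma)$** (Liu et al., 2021)
>
> 1. Start from $k=0$.
> 2. While a legal move exists, perform one that maximizes $\delta(i,b,k)$, breaking ties arbitrarily. Call the final allocation $g$.
> 3. Return the best of $g,\ c_1\chi_1,\dots,c_m\chi_m$ under $r_{P,\sigma}$.

**Theorem 1.** *For every admissible $P$ and every $\sigma\in[0,1]^{\mathcal V}$, Algorithm 1 returns a $\gamma$-approximate maximizer of $r_{P,\sigma}$ over the feasible allocations. In particular, it is a $(1-e^{-\eta})$-approximation for overlapping MuLaNE.*

**Remark 1.** The version analyzed in Appendix C.1 of Liu et al. keeps moves in a queue and discards the best one if it exceeds the budget. This is Algorithm 1, because a level $h$ with $h+\sum_{j\ne i}k_j>B$ stays out of reach for layer $i$ as $k$ grows. Their listings divide by $b$ a second time. We rank moves by gain per unit, as their text and proof do.

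## 5. Online Learning for MuLaNE

The base arms are $\mathcal A=\{(i,u,b):i\in[m],\,u\in\mathcal V,\,b\in[c_i]\}$. An arm is observed whenever layer $i$ receives at least $b$ units, so its observation count does not depend on $u$.

> **Algorithm 2: CUCB-MAX, round $t$** (Liu et al., 2021)
>
> 1. Let $T_{i,b}$ be the number of earlier rounds in which layer $i$ received at least $b$ units. Let $\hat P_{i,u}(b)$ be the fraction of those rounds in which $u$ was among the first $b$ nodes of walk $i$.
> 2. Set $\rho_{i,b}=\sqrt{3\ln t/(2T_{i,b})}$. If $T_{i,b}=0$, set $\hat P_{i,u}(b)=0$ and $\rho_{i,b}=\infty$.
> 3. Set $\bar P_{i,u}(0)=0$ and $\bar P_{i,u}(b)=\max_{j\in[b]}\min\{1,\hat P_{i,u}(j)+\rho_{i,j}\}$.
> 4. Set $\bar\sigma_u=\sigma_u$ if $u$ has been visited before, and $\bar\sigma_u=1$ otherwise.
> 5. Play $k_t=\mathrm{BEG}(\bar P,\bar\sigma)$.

**Regret Analysis.** Let $\mathcal K$ be any set of feasible allocations containing all those that the algorithm can play. Define
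$$\Delta_k=\max\{0,\xi r^*-r(k)\},\qquad \Delta_{\max}=\max_{k\in\mathcal K}\Delta_k,$$
$$\Delta^{i,u,b}_{\min}=\min\{\Delta_k: k\in\mathcal K,\ k_i=b,\ \Delta_k>0\},$$
with $\min\emptyset=\infty$. Let $\mathcal A_+$ be the set of arms for which this minimum is finite.

**Theorem 2.** *For every $T\ge1$, Algorithm 2 satisfies*
$$\mathrm{Reg}(T)\le\frac{300\,mn\,|\mathcal A_+|\ln T}{r^*}+|\mathcal A|+\frac{\pi^2}{3}|\mathcal A|\Delta_{\max}. \tag{5}$$
*Consequently,*
$$\mathrm{Reg}(T)\le\sum_{(i,u,b)\in\mathcal A}\frac{108\,mn\ln T}{\Delta^{i,u,b}_{\min}}+|\mathcal A|+\frac{\pi^2}{3}|\mathcal A|\Delta_{\max}. \tag{6}$$

**Remark 2.** Inequality (6) is Theorem 3 of Liu et al., with $|\mathcal A|$ in place of their $2|\mathcal A|$. They define gaps for allocations with $|k|=B$, and their proof treats every played allocation as one of these. This is the case $\mathcal K=\{k\text{ feasible}:|k|=B\}$. If some $c_i<B$, BEG may leave budget unused. One then either includes such outputs in $\mathcal K$ or extends them to use the whole budget. Our proof covers both conventions.

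The proof rests on the following one-round estimate. Call round $t$ *nice* if, at its start, $|\hat P_{i,u}(b)-P_{i,u}(b)|\le\rho_{i,b}$ for every arm. Write $w_{i,b}=\min\{1,2\rho_{i,b}\}$, suppressing the dependence on $t$.

**Lemma 2.** *In a nice round, the allocation $k$ that is played satisfies*
$$\gamma r^*-r(k)\le n\sum_{i:\,k_i>0}w_{i,k_i}.$$

**Remark 3.** Since the oracle beats the benchmark, the regret against $\xi$ is in fact bounded above uniformly in $T$ and tends to $-\infty$. For a benchmark with no surplus, one additional line still gives the gap-dependent bound of Liu et al., with $24$ in place of $108$. Both facts are proved in Appendix C.3.

## 6. Conclusions and Future Work

Deleting one coordinate of the optimum shortens the offline analysis of overlapping MuLaNE and improves its ratio. That improvement in turn removes the gaps from the online summation. It would be interesting to determine the exact ratio of BEG on budget vectors, and to decide whether the nested feedback can reduce the factor $|\mathcal A_+|$ in (5).

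## References

- Baliga, K., Xie, A., and Byju, A. Greedy+Singleton for knapsack-constrained monotone submodular maximization has approximation ratio exactly $\beta^\star\approx0.42944$. arXiv:2611.13575, 2026.
- Chen, W., Wang, Y., Yuan, Y., and Wang, Q. Combinatorial multi-armed bandit and its extension to probabilistically triggered arms. *JMLR* 17, 2016.
- Cohen, R. and Katzir, L. The generalized maximum coverage problem. *Information Processing Letters* 108(1):15–22, 2008.
- Feldman, M., Nutov, Z., and Shoham, E. Practical budgeted submodular maximization. arXiv:2007.04937, 2020.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA* 58:13–30, 1963.
- Liu, X., Zuo, J., Chen, X., Chen, W., and Lui, J. C. S. Multi-layered network exploration via random walks: From offline optimization to online learning. *ICML*, 2021. arXiv:2106.05065.
- Liu, X., Zuo, J., Wang, S., Joe-Wong, C., Lui, J. C. S., and Chen, W. Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms. *NeurIPS*, 2022. arXiv:2208.14837.
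- Merlis, N. and Mannor, S. Lenient regret for multi-armed bandits. *AAAI*, 2021. arXiv:2008.03959.
- Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming* 14:265–294, 1978.
- Tang, J., Tang, X., Lim, A., Han, K., Li, C., and Yuan, J. Revisiting modified greedy algorithm for monotone submodular maximization with a knapsack constraint. *Proc. ACM Meas. Anal. Comput. Syst.* 5(1), 2021. arXiv:2008.05391.
- Wang, Q. and Chen, W. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. *NIPS*, 2017. arXiv:1703.01610.
- Wolsey, L. A. Maximising real-valued submodular functions: Primal and dual heuristics for location problems. *Mathematics of Operations Research* 7(3):410–425, 1982.
- Yaroslavtsev, G., Zhou, S., and Avdiukhin, D. "Bring your own greedy"+Max: Near-optimal 1/2-approximations for submodular knapsack. *AISTATS*, 2020.
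- Zimmert, J. and Seldin, Y. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR* 22, 2021.

# Supplementary Material

Appendix A proves the coverage inequalities, Appendix B the offline theorem, and Appendix C the online results.

## A. Proof of the Coverage Inequalities

*Proof of Lemma 1.* Raising the coordinates one at a time gives
$$F(q)-F(p)=\sum_i(q_i-p_i)\prod_{j<i}(1-q_j)\prod_{j>i}(1-p_j).$$
Since $1-q_j\le1-p_j$, this proves (3). In particular $F(q)-F(p)\le\sum_i(q_i-p_i)$, and taking $p=0$ shows $F(q)\le\sum_iq_i$. Adding these two inequalities with weights $s$ and $s'-s$ gives (4). ∎

## B. Proof of the Offline Guarantee

*Proof of Theorem 1.* In this proof $r=r_{P,\sigma}$ for the given input, and $k^*$ is a feasible maximizer. Let $k^*_\ell$ be a largest coordinate of $k^*$. Let $x$ be $k^*$ with that coordinate set to zero, and put $L=|x|$. We claim that
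$$r(g)\ge(1-1/e)\,r(x). \tag{7}$$

We may assume $r(g)<r(x)$. Then $L\ge1$, and the deficit $D(k)=r(x)-r(k)$ is positive throughout the run.

Consider an allocation $k$ of the run with $|k|<L$. The set $I=\{i:x_i>k_i\}$ is nonempty, since $D(k)>0$. For each $i\in I$ the move $(i,x_i-k_i)$ is legal, because $x_i\le c_i$ and
$$|k|+x_i\le L+k^*_\ell=|k^*|\le B.$$
So the algorithm makes a move, say of $b$ units with gain $\delta^*\ge0$ per unit. Let $k\vee x$ be the coordinatewise maximum. Applying (3) at each node and summing with weights $\sigma_u$, we get
$$D(k)\le r(k\vee x)-r(k)\le\sum_{i\in I}(x_i-k_i)\,\delta(i,x_i-k_i,k)\le L\delta^*.$$
The deficit after the move is therefore
$$D(k)-b\delta^*\le(1-b/L)D(k)\le e^{-b/L}D(k).$$
This continues until at least $L$ units have been spent. At that point the deficit is at most $D(0)/e=r(x)/e$, and later moves cannot increase it. This proves (7).

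Finally, (4) with $s=s'=\sigma_u$ gives $r(k^*)-r(x)\le\sum_u\sigma_uP_{\ell,u}(k^*_\ell)\le r(c_\ell\chi_\ell)$. If $A$ denotes the reward of the returned allocation, then
$$r(k^*)\le r(x)+r(c_\ell\chi_\ell)\le\frac{e}{e-1}A+A=\frac A\gamma.\qquad∎$$

## C. Analysis of Online Learning

### C.1. The One-Round Estimate

*Proof of Lemma 2.* The array $\bar P$ is admissible by construction. We have $\bar\sigma\ge\sigma$, and in a nice round $\bar P\ge P$. Theorem 1 thus gives
$$r_{\bar P,\bar\sigma}(k)\ge\gamma\,r_{\bar P,\bar\sigma}(k^*)\ge\gamma r^*. \tag{8}$$
This remains true if the output of BEG is extended as in Remark 2.

The identity $\bar\sigma_u\hat P_{i,u}(j)=\sigma_u\hat P_{i,u}(j)$ always holds: either $u$ has been visited and $\bar\sigma_u=\sigma_u$, or it has not and both sides vanish. Let $j\le b$ attain the maximum defining $\bar P_{i,u}(b)$. Since $T_{i,j}\ge T_{i,b}$, we have $\rho_{i,j}\le\rho_{i,b}$, and so
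$$\bar\sigma_u\bar P_{i,u}(b)\le\sigma_u\hat P_{i,u}(j)+\rho_{i,j}\le\sigma_uP_{i,u}(j)+2\rho_{i,j}\le\sigma_uP_{i,u}(b)+2\rho_{i,b}.$$
The left side is also at most $1$. Hence $\bar\sigma_u\bar P_{i,u}(b)-\sigma_uP_{i,u}(b)\le w_{i,b}$ for $b\ge1$, while this difference vanishes for $b=0$. Applying (4) at each of the $n$ nodes yields
$$r_{\bar P,\bar\sigma}(k)-r(k)\le n\sum_{i:\,k_i>0}w_{i,k_i}.$$
Together with (8), this proves the lemma. ∎

### C.2. Regret Analysis

**Fact 1** (Hoeffding, 1963). *The average of $s$ i.i.d. random variables in $[0,1]$ differs from their mean by more than $z\ge0$ with probability at most $2e^{-2sz^2}$.*

*Proof of Theorem 2.* We bound $\mathbb E\sum_{t\le T}\Delta_{k_t}$, which is at least $\mathrm{Reg}(T)$.

Whether an arm is observed in a round is decided before that round's walks are drawn. Its successive observations are therefore i.i.d. with mean $P_{i,u}(b)$. By Fact 1 and a union bound over the arms and the sample sizes $1\le s<t$, round $t$ fails to be nice with probability at most $|\mathcal A|\cdot t\cdot2t^{-3}$. Such rounds contribute at most $\frac{\pi^2}{3}|\mathcal A|\Delta_{\max}$ in expectation.

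Let $S$ be the set of nice rounds $t\le T$ with $\Delta_{k_t}>0$, and put $y=0.02\,r^*/m$. By (1), $\xi r^*\le\gamma r^*-my$. For $t\in S$, Lemma 2 then gives
$$\Delta_{k_t}\le\sum_{i:\,k_{t,i}>0}\bigl(n\,w_{i,k_{t,i}}-y\bigr). \tag{9}$$

Sum (9) over $S$ and group the terms by the pair $(i,b)=(i,k_{t,i})$. Suppose a pair occurs $N$ times. At its first occurrence $w_{i,b}\le1$. At its $(s+1)$-st occurrence $T_{i,b}\ge s$, so $w_{i,b}\le\sqrt{6\ln T/s}$. Since $\sum_{s=1}^{N}s^{-1/2}\le2\sqrt N$, the pair contributes at most
$$n+2n\sqrt{6N\ln T}-Ny\ \le\ n+\frac{6n^2\ln T}{y}, \tag{10}$$
where the last step is the AM–GM inequality.

If $(i,b)$ occurs, then all $n$ arms $(i,u,b)$ belong to $\mathcal A_+$. So at most $|\mathcal A_+|/n$ pairs occur, and
$$\sum_{t\in S}\Delta_{k_t}\le|\mathcal A_+|+\frac{300\,mn\,|\mathcal A_+|\ln T}{r^*}.$$
This proves (5). Every arm in $\mathcal A_+$ has $\Delta^{i,u,b}_{\min}\le\xi r^*\le0.36\,r^*$. Hence $300/r^*\le108/\Delta^{i,u,b}_{\min}$, which gives (6). ∎

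### C.3. Extension to Other Benchmarks

This subsection proves Remark 3. Theorems 1 and 2 do not depend on it.

**Bounded regret.** Repeat the proof of (5) with $0.37$ in place of $\xi$ and $y=0.01\,r^*/m$. The gaps are now at most $0.37\,r^*$, and $0.37\pi^2/3<2$. Since $\xi<0.37-0.01$, we obtain
$$\mathrm{Reg}(T)\le|\mathcal A|\Bigl(\frac{600\,mn\ln T}{r^*}+1+2r^*\Bigr)-\frac{r^*T}{100}.$$
The right side tends to $-\infty$ as $T\to\infty$.

**No surplus.** Replace BEG by any oracle with ratio $\alpha$ on admissible inputs, and define the regret and the gaps with $\alpha$ in place of $\xi$. Lemma 2 holds with $\alpha$ in place of $\gamma$. As in the first step of Wang and Chen's (2017) amortization, write $\Delta_{k_t}=2\Delta_{k_t}-\Delta_{k_t}$. For $t\in S$ this gives
$$\Delta_{k_t}\le2\sum_{i:\,k_{t,i}>0}\bigl(n\,w_{i,k_{t,i}}-y_{i,k_{t,i}}\bigr),\qquad y_{i,b}=\frac{\Delta^{i,u,b}_{\min}}{2m},$$
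where $y_{i,b}$ does not depend on $u$. Inequality (10) holds for every $y>0$. Applying it to each pair with $y=y_{i,b}$ bounds the regret by
$$\sum_{(i,u,b)\in\mathcal A}\frac{24\,mn\ln T}{\Delta^{i,u,b}_{\min}}+2|\mathcal A|+\frac{\pi^2}{3}|\mathcal A|\Delta_{\max}.\qquad∎$$
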